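# Denoising with Large Random Frames Beyond One-Term Approximation: Exact Error Probability and Mean Squared Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal composed of $K$ elements of a random frame can be denoised by replacing the observation with its best $K$-term approximation. Fletcher, Rangan and Goyal approximated the subspace selection error probability and the mean squared error (MSE) of this estimator for $K=1$. They identified dependence among the candidate subspaces as the obstacle to larger $K$. This paper computes the effect of that dependence. In dimension $N$, for $K$ up to nearly $N^{1/5}$ and arbitrary coefficients, we determine the error probability to within a factor $1+o(1)$, even when it is exponentially small. Dependence contributes an explicit factor, the Dirichlet measure of a polytope. We also determine the asymptotic MSE for every sparsity $K=o(N)$. It can have several critical signal-to-noise ratios (SNRs), and its worst case has a simple closed form.

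**Keywords:** best subset selection, exact asymptotics, isotropic random frames, Poisson approximation, spurious correlation

## 1. INTRODUCTION

A large dictionary represents many signals sparsely, but it also fits noise well. This paper measures the resulting cost in estimation. Given a dictionary $\Phi=\{\varphi_i\}_{i=1}^M\subset\mathbb R^N$, whose elements we call *atoms*, write $V_S=\operatorname{span}\{\varphi_i:i\in S\}$. The estimator knows only that the signal belongs to
$$\Phi_K=\bigcup_{|S|=K}V_S,$$
a union of $J=\binom MK$ subspaces.

### 1.1. Denoising by $K$-Term Approximation with a Random Frame

We observe $y=x+d$, where $d\sim\mathcal N(0,\sigma^2I_N)$, and estimate $x$ by the point $\hat x_{\rm SA}$ of $\Phi_K$ nearest to $y$. The atoms are independent and uniform on the unit sphere.

Fletcher, Rangan and Goyal [1] studied this model, with proofs given in Ref. 2. For $K=1$, their Theorems 3.3 and 3.4 approximate the probability of selecting the wrong subspace and the MSE by integrals. Their Theorems 3.5 and 3.6 show that these integrals have a critical SNR $\gamma_{\rm crit}$. In particular, at SNR $\gamma$ the approximation to the normalized MSE tends to
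$$\frac{\gamma+\gamma_{\rm crit}}{1+\gamma_{\rm crit}}\quad\text{if }\gamma<\gamma_{\rm crit},\qquad\quad 0\quad\text{if }\gamma>\gamma_{\rm crit}.\tag{1}$$
For $K>1$, subspaces that share atoms are dependent, and Ref. 1 leaves the problem open. We treat that case in the original model.

### 1.2. Related Work

Three later lines of research bear on the problem.

(a) *Recovery thresholds.* Conditions for support recovery are given in Refs. 3–6, and all-or-nothing behavior for binary coefficients in Refs. 7 and 8. For fixed $K$, Jin, Kim and Rao [5] found the sharp threshold for arbitrary coefficients. These results bound the error probability or locate its transition, but do not give an asymptotic equivalent. We claim no new recovery threshold.

(b) *Estimation error.* Luneau, Barbier and Macris [9] found the Bayes-optimal coefficient error for finitely supported priors when $K\asymp M^{1-a}$, $0<a<1/9$. For the linear model, their variational problem is a form of the minimization of $\Psi$ in Section 3.3. Sharp minimax constants appear in Ref. 10. Our MSE results concern $\hat x_{\rm SA}$ itself, at each coefficient vector and every sublinear sparsity.

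(c) *Spurious correlation.* For $y$ independent of $\Phi$, the limit law of the distance to $\Phi_1$ is known [11]. Fan, Shao and Zhou [12] treat general $K$ when $K\log(MN)=o(N^{1/7})$ and obtain a sum of chi-squared order statistics. A fixed critical SNR requires $K\log(M/K)\asymp N$, where we find a different law.

Several of our techniques have precedents. Poisson approximation after a truncation on subsets is used for principal minors by Feng, Tian, Wei and Yao [13]; see Ref. 14 for recent work on that problem. Greedy selection from fresh blocks of atoms comes from sparse regression codes [15]. The integration in Corollary 3.3 follows the pattern of exact random coding asymptotics [16, 17].

### 1.3. Preview of Results and Outline

Take $K=2$ and $M\approx2^{N/2}$, so that $\gamma_{\rm crit}=3$. Two effects appear that are absent for $K=1$.

First, the $J$ subspaces fit pure noise only as well as about $0.216\,J$ independent subspaces would. Theorem 3.2, our main result, gives the corresponding correction for every type of selection error. It yields the error probability with vanishing *relative* error.

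Second, the MSE depends on the coefficients. If the two atoms carry 90% and 10% of the energy, the normalized MSE tends to
$$\frac{3+\gamma}{4}\quad(\gamma<\tfrac54),\qquad \frac12+\frac{\gamma}{20}\quad(\tfrac54<\gamma<10),\qquad 0\quad(\gamma>10).\tag{2}$$
There are two jumps, and neither is at $\gamma_{\rm crit}$. Theorem 3.5 gives the general law.

Section 2 classifies selection errors. Section 3 states the results, Section 4 discusses their scope, and Section 5 proves them.

## 2. PRELIMINARY COMPUTATIONS

Let $P_S$ be the orthogonal projection onto $V_S$, let $P_S^\perp=I-P_S$, and put $R(S)=\|P_S^\perp y\|^2$. Then $\hat x_{\rm SA}=P_Ty$, where $T$ minimizes $R$ over sets of size $K$. Ties have probability zero. The *true* atoms are indexed by $[K]=\{1,\dots,K\}$, and the others are *false*.

For $B\subset[K]$ we always write $A=[K]\setminus B$ and $\ell=|B|$. Put
$$R_0=R([K]),\qquad \rho_B=R_0/R(A),\qquad r=(N-K)/2 .$$
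If $B\neq\emptyset$ and $S$ is a set of $\ell$ false atoms, say that $(B,S)$ *wins* when $R(A\cup S)<R_0$. A selection error occurs exactly when some pair wins.

Condition on the true atoms and the noise. The space $P_A^\perp V_S$ is a uniform $\ell$-dimensional subspace of $V_A^\perp$. Hence $R(A\cup S)/R(A)$ has the $\mathrm{Beta}(r,\ell/2)$ law, whose distribution function we denote by $F_\ell$. The expected number of winners of type $B$ is
$$\mu_B=\binom{M-K}{\ell}F_\ell(\rho_B).\tag{3}$$

This count overstates the chance of an error. Part of it comes from rare dictionaries in which a few atoms fit so well that they belong to a great many winning sets. The factor defined in the next section removes that part.

## 3. ANALYSIS FOR GENERAL SPARSITY

### 3.1. Modeling Assumptions

(a) *Dictionary:* The $M$ atoms are independent and uniform on the unit sphere of $\mathbb R^N$.

(b) *Signal:* For a unit vector $\alpha\in\mathbb R^K$, the signal $x$ is $\sum_{i\le K}\alpha_i\varphi_i$ rescaled so that $\|x\|^2=N$. Random coefficients are handled by conditioning.

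(c) *Noise:* The vector $d\sim\mathcal N(0,\sigma^2I_N)$ is independent of the rest, and $\gamma=1/\sigma^2$.

The performance measures are
$$p_{\rm err}=\Pr(T\ne[K]),\qquad E_{\rm MSE}=\frac{\mathbf E\|x-\hat x_{\rm SA}\|^2}{N\sigma^2}.$$
We set
$$\lambda=\frac2N\log\frac MK,\qquad L=K\lambda,\qquad\gamma_{\rm crit}=e^L-1 .$$
The last quantity is the large-dimension form of the critical SNR of Ref. 1. Finally, let $\tau(B)=\sum_{i\in B}\alpha_i^2$, and let $\tau_\ell=\min_{|B|=\ell}\tau(B)$ be the energy of the $\ell$ weakest coefficients.

**DEFINITION 3.1.** *Let $w_1,\dots,w_\ell$ be the squared coordinates of a uniform unit vector in $\mathbb R^\ell$, so that $w$ is Dirichlet$(\frac12,\dots,\frac12)$. Write $w(U)=\sum_{i\in U}w_i$. The* dependence factor *is*
$$\theta_\ell(h)=\Pr\Big(w(U)\ge h\,(e^{\lambda|U|}-1)\ \text{ for all }U\subsetneq[\ell]\Big).\tag{4}$$
*Put $\bar h_\ell=1/(e^{\lambda\ell}-1)$ and $\Theta=\theta_K(\bar h_K)$.*

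### 3.2. Analysis of Subspace Selection Error

**THEOREM 3.2.** *Fix $0<L_0\le L_1<\infty$ and $\gamma_1<\infty$. Let $N\to\infty$ with $L_0\le L\le L_1$ and*
$$\Delta:=K^{5/2}N^{-1/2}\log^2N\to0 .$$
*For nonempty $B\subset[K]$ define*
$$h_B=\frac{\rho_B}{1-\rho_B},\qquad \Lambda_B=\mu_B\,\theta_\ell\big(\min\{h_B,\bar h_\ell\}\big).$$
*Then, uniformly over $\alpha$ and $0<\gamma\le\gamma_1$,*
$$p_{\rm err}=(1+O(\Delta))\,\widehat p_{\rm err},\qquad \widehat p_{\rm err}=1-\mathbf E\exp\Big(-\sum_{B\neq\emptyset}\Lambda_B\Big).\tag{5}$$

The expectation in (5) involves only the true atoms and the noise. The $M-K$ false atoms have been integrated out.

For $K=1$ we have $\theta_1=1$. The formula of Ref. 1 then results from two further simplifications: replacing $F_1$ by its form near zero and ignoring the noise along $x$.

For $K\ge2$ we have $0<\Theta<1$, and $\Theta$ decays exponentially in $K$. Indeed, (4) forces every $w_i\ge c/K$ for a constant $c>0$. Writing $w_i=g_i^2/\|g\|^2$ with $g$ standard Gaussian gives $\Theta\le\Pr(\|g\|^2<K/2)+\Pr(g_1^2\ge c/2)^K$.

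Ref. 1 suggests avoiding dependence by drawing the $J-1$ wrong subspaces independently and uniformly. Let $p_{\rm ind}$ be the error probability in that model. Even for equal coefficients, the two models are not asymptotically equivalent.

**COROLLARY 3.3.** *Fix $K\ge2$ and $\alpha$. Suppose $L$ has a positive finite limit, and let $\lambda,\gamma_{\rm crit},\Theta$ denote limiting values. Assume*
$$\tau_\ell>(e^{\lambda\ell}-1)/\gamma_{\rm crit}\qquad(0<\ell<K),\tag{6}$$
*as holds for equal magnitudes. For each $\gamma>\gamma_{\rm crit}$ sufficiently close to $\gamma_{\rm crit}$,*
$$\frac{p_{\rm err}}{p_{\rm ind}}\to\Theta^{\nu},\qquad \nu=\frac{\gamma}{2(1+\gamma_{\rm crit})}\left(1+\sqrt{1+\frac{4(1+\gamma_{\rm crit})}{\gamma\,\gamma_{\rm crit}}}\right)-1\in(0,1).$$

The proof of Theorem 3.2 also shows that $\Theta J$ is the effective number of independent subspaces.

**COROLLARY 3.4.** *Let $N,M,K$ be as in Theorem 3.2, and let $y\ne0$ be independent of the dictionary. Put $D=\operatorname{dist}^2(y,\Phi_K)/\|y\|^2$. For every $u>0$,*
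$$\Pr\big(\Theta J F_K(D)>u\big)\to e^{-u}.$$

### 3.3. Asymptotic Analysis of the MSE

For $0\le\ell\le K$ define
$$\Psi(\ell)=\log(1+\gamma\tau_\ell)-\lambda\ell,\qquad \mathcal E(\ell)=1-(1-\gamma\tau_\ell)e^{-\lambda\ell}.$$
Let $\hat\ell=|[K]\setminus T|$ be the number of true atoms missed.

**THEOREM 3.5.** *Let $N\to\infty$ and $M/K\to\infty$ with $L$ bounded above. Otherwise $K$, $\gamma$ and $\alpha$ may depend arbitrarily on $N$. Then*
$$\Psi(\hat\ell)=\min_\ell\Psi(\ell)+o_P(L),\qquad \frac{\|x-\hat x_{\rm SA}\|^2}{N\sigma^2}=\mathcal E(\hat\ell)+o_P(L),\tag{7}$$
*and $\|x-\hat x_{\rm SA}\|^2/(N\sigma^2L)$ is uniformly integrable.*

*In particular, let $\ell^*$ minimize $\Psi$. If every sequence with $\Psi(\ell)=\Psi(\ell^*)+o(L)$ has $\mathcal E(\ell)=\mathcal E(\ell^*)+o(L)$, then*
$$E_{\rm MSE}=1-\frac{1-\gamma\tau_{\ell^*}}{(1+\gamma_{\rm crit})^{\ell^*/K}}+o(L).\tag{8}$$

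**THEOREM 3.6.** *For $N,M,K$ as in Theorem 3.5,*
$$\sup_{\gamma,\alpha}E_{\rm MSE}=(2+o(1))\,\frac{\gamma_{\rm crit}}{1+\gamma_{\rm crit}}.$$

*Remarks:*

(i) The hypotheses allow every $K=o(N)$. They also allow $L\to0$, where the worst case is asymptotic to $4K\log(M/K)/N$.

(ii) Fix $K$, $\alpha$ and a positive limit of $L$. The functions $e^{\Psi(\ell)}$ are $K+1$ straight lines in $\gamma$, and
$$\mathcal E(\ell)=1-2e^{-\lambda\ell}+e^{\Psi(\ell)}.\tag{9}$$
The limiting MSE therefore jumps at each corner of their lower envelope, and there are at most $K$ corners. If no coefficient vanishes, the last is $\max_{\ell\ge1}(e^{\lambda\ell}-1)/\tau_\ell$, the threshold of Ref. 5.

(iii) In the same setting, (1) is correct for all $\gamma\ne\gamma_{\rm crit}$ if and only if (6) holds with weak inequalities. If it does, both $0$ and $K$ minimize $\Psi$ at $\gamma_{\rm crit}$. Monotonicity in $\gamma$ then makes $K$ the only minimizer below $\gamma_{\rm crit}$ and $0$ the only one above. If it does not, then $\min\Psi<0$ slightly above $\gamma_{\rm crit}$, so $\liminf E_{\rm MSE}\ge1-e^{-\lambda}$ there. The condition says that $(\alpha_i^2)$ lies in the same polytope whose measure is $\Theta$.

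### 3.4. Worked Examples

For $K=2$, we have $w_1=\sin^2\phi$ with $\phi$ uniform on $[0,\pi/2]$, so
$$\Theta=1-\frac4\pi\arctan\big((1+\gamma_{\rm crit})^{-1/4}\big).$$
At $\gamma_{\rm crit}=3$ this is about $0.216$. With $\tau_1=0.1$, the three lines of Remark (ii) are $1$, $(1+\gamma/10)/2$ and $(1+\gamma)/4$, which gives (2).

Next fix $L$, let $K\to\infty$, and take normalized i.i.d. Gaussian coefficients. Then $\tau_{\lfloor sK\rfloor}$ converges uniformly to a function that behaves like $\pi s^3/6$ near zero. As $\gamma\to\infty$, the minimizers of the limiting $\Psi$ satisfy $s\sim\sqrt{2L/(\pi\gamma)}$. Every limit point of $E_{\rm MSE}$ is therefore asymptotic to $\frac43\sqrt{2L^3/(\pi\gamma)}$. The drop to zero in (1) is replaced by a power law.

## 4. COMMENTS AND CONCLUSIONS

Sharing atoms has two consequences. Winning subspaces occur in clusters, which reduces their effective number by the factor (4). The estimator can also keep the strong true atoms and spend its remaining terms on fitting the residual, which produces the MSE law (8). The worst-case noise amplification found in Ref. 1 for $K=1$ nevertheless remains exact for every sublinear sparsity.

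Two limitations remain. Theorem 3.2 requires $K^5\log^4N=o(N)$, and we do not claim that this range is optimal. At a jump of the MSE curve, Theorem 3.5 identifies the possible values of the error but not their probabilities.

## 5. PROOFS

Rescale so that $\|x\|^2=\gamma$ and $d\sim\mathcal N(0,I_N/N)$. The normalized error is then $\|x-\hat x_{\rm SA}\|^2$. Throughout, $N$ is large. We use two published results.

**(P1)** [18, Theorem II.13] With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$.

**(P2)** [19, Theorem 1] Let $Z=\sum_i I_i$ be a finite sum of indicators with mean $\zeta>0$. Suppose each $I_i$ is independent of the family $(I_j)_{j\notin\mathcal N_i}$, where $i\in\mathcal N_i$. Put
$$b_1=\sum_i\sum_{j\in\mathcal N_i}\mathbf EI_i\,\mathbf EI_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbf E[I_iI_j].$$
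Then $|\Pr(Z=0)-e^{-\zeta}|\le(b_1+b_2)(1-e^{-\zeta})/\zeta$.

### 5.1. Four Lemmas

**LEMMA 5.1.**

*(a) For $0<\delta\le1$, $F_\ell(\rho)\le\delta^{-\ell}\rho^{(1-\delta)r}$. In particular, $F_\ell(\rho)\le r^\ell\rho^{r-1}$.*

*(b) $F_\ell(\rho)$ increases with $\ell$. For $0<a\le N/2$ and $u\ge0$, a $\mathrm{Beta}(a,\frac12)$ variable is at most $e^{-2u/N}$ with probability at least $e^{-u}/(4\sqrt{1+u})$.*

*(c) For $0<\rho'\le\rho<1$, the ratio $F_\ell(\rho')/F_\ell(\rho)$ is at most $(\rho'/\rho)^r(1-\rho)^{-\ell}$. If $\ell\ge2$, it is at least $(\rho'/\rho)^r$.*

*Proof.* Beta laws increase stochastically in their first parameter and decrease in their second.

(a) Adding atoms one at a time writes $\mathrm{Beta}(r,\ell/2)$ as a product of independent $\mathrm{Beta}(r+i/2,\frac12)$ variables, $0\le i<\ell$. Each dominates $\mathrm{Beta}(r,1)$, whose moment of order $-(1-\delta)r$ is $1/\delta$. Apply Markov's inequality.

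(b) It suffices to take $a=N/2\ge1$. If $\beta$ is the variable, $-a\log\beta$ has density proportional to $e^{-v}[a(1-e^{-v/a})]^{-1/2}$. This function is at least $e^{-v}v^{-1/2}$. Its integral is at most $2$, the value for $a=1$. Integrate over $[u,u+1]$.

(c) Use
$$F_\ell(\rho)\propto\rho^r\int_0^1v^{r-1}(1-\rho v)^{\ell/2-1}\,dv\tag{10}$$
and $1\le(1-\rho'v)/(1-\rho v)\le1/(1-\rho)$. ∎

**LEMMA 5.2.** *Let $M\ge6K$ and $0\le v\le\log(M/K)$. Condition on $y$ and on at most $2K$ atoms, including the true ones. Let $Q$ index $K-j$ of these. There are a random set $S$ of $j$ other atoms and a random integer $n_0\ge0$ such that*
$$R(Q\cup S)\le R(Q)\,e^{-(j-n_0)(\lambda-2v/N)},\qquad \mathbf En_0\le j\exp\left(-\frac{e^v}{8\sqrt{1+\log(M/K)}}\right).$$

*Proof.* Form $j$ disjoint blocks, each containing at least $M/(2K)$ unexposed atoms. From each block in turn, add the atom that reduces $R$ most. Let $n_0$ count the steps that fail to multiply $R$ by $e^{-\lambda+2v/N}$ or less. Given the past, the factors offered by the atoms of a block are independent. Lemma 5.1(b), with $u=\log(M/K)-v$, bounds each failure probability by the displayed exponential. No step increases $R$. ∎

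**LEMMA 5.3.** *Let $\sqrt{K/N}\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant. With probability at least $1-2e^{-N\eta^2/2}$, for all $B\subset[K]$,*
$$R_0=1+O(\eta),\qquad\|P_{[K]}d\|=O(\eta),\qquad\|P_A^\perp x\|^2=(1+O(\eta))\gamma\tau(B),$$
$$\sqrt{1/\rho_B-1}=(1+O(\eta))\sqrt{\gamma\tau(B)}+O(\eta).\tag{11}$$

*Proof.* Represent the atoms as normalized Gaussian vectors. By (P1), the matrix $[\varphi_1,\dots,\varphi_K,d]$ has all singular values $1+O(\eta)$ with the stated probability. This gives the first three estimates. For (11), use $R(A)-R_0=\|P_A^\perp(x+P_{[K]}d)\|^2$. ∎

**LEMMA 5.4.** *Let $L_0\le L\le L_1$ and fix $h_0>0$. For $h_0\le h\le h'\le e^{\lambda/4}\bar h_\ell$,*
$$\theta_\ell(h)\ge N^{-O(K)},\qquad 1\ge\frac{\theta_\ell(h')}{\theta_\ell(h)}\ge1-O\big(K^2(h'/h-1)\big).$$

*Proof.* Assume $\ell\ge2$, and let $\Pi(h)$ be the subset of the simplex defined in (4). Since $(e^s-1)/s=e^{s/2}\sinh(s/2)/(s/2)$, we have
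$$h(e^{\lambda j}-1)\le e^{-\lambda/4}j/\ell\qquad(j<\ell).\tag{12}$$
So $\Pi(h)$ contains $\{w:\min_iw_i\ge e^{-\lambda/4}/\ell\}$, which has volume $(1-e^{-\lambda/4})^{\ell-1}/(\ell-1)!$. The density of $w$ is $\Gamma(\ell/2)\pi^{-\ell/2}\prod_iw_i^{-1/2}$. The first claim follows.

Put $\kappa=4(h'/h-1)/\lambda$. We may assume $\kappa<1$. By (12), the map $w_i\mapsto(1-\kappa)w_i+\kappa/\ell$ sends $\Pi(h)$ into $\Pi(h')$. It multiplies volume by $(1-\kappa)^{\ell-1}$. Since $w_i\ge h_0\lambda$ on $\Pi(h)$, it multiplies the density by at least $e^{-\kappa/(2h_0\lambda)}$. The product of these factors is $1-O(K\kappa)$. ∎

### 5.2. Proof of Theorem 3.2

Set
$$t=K\log^2N,\qquad\eta=\sqrt{t/N},\qquad\varepsilon=K^2\eta=\Delta/\log N .$$
Constants may depend on $L_0,L_1,\gamma_1$. Call a quantity *negligible* if it is $O(e^{-ct})$ for a constant $c>0$. This property survives multiplication by $N^{O(K)}$. We will use
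$$\lambda\asymp1/K,\qquad e^{\lambda(r-1)}\asymp M/K,\qquad\log(M/K)\asymp N/K\gg Kt .$$

**Step 1: Conditioning on the true atoms and the noise.** By Lemma 5.3, $\rho_{[K]}$ exceeds a positive constant with probability at least $1/2$. Lemmas 5.1(b) and 5.4 then give $\widehat p_{\rm err}\ge e^{-O(N)}$.

Let $\mathcal G$ be the event that $\rho_{[K]}\ge\rho_0$ and that $[\varphi_1,\dots,\varphi_K]$ has condition number at most $\kappa_0$. We claim that for any constant $C$, suitable constants $\rho_0,\kappa_0$ give $\Pr(\mathcal G^c)\le e^{-CN}$.

For $\rho_{[K]}$ this follows from chi-squared tail bounds, because $NR_0\sim\chi^2_{N-K}$ and $\|y\|\le\sqrt{\gamma_1}+\|d\|$. For the condition number, let $G$ be $N\times K$ with $\mathcal N(0,1/N)$ entries. By (P1), $\|G\|\le b$ with the required probability for a large constant $b$. Take an $(a/b)$-net of the unit sphere with $e^{O(K)}$ points. Each point $v$ satisfies $\|Gv\|\le2a$ with probability at most $(4ea^2)^{N/2}$. For small $a$, all singular values therefore lie in $[a,b]$ with the required probability. Normalizing the columns leaves them in $[a/b,b/a]$, proving the claim.

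Choose the constants so that $\Pr(\mathcal G^c)\le e^{-N}\widehat p_{\rm err}$. From now on, condition on true atoms and noise in $\mathcal G$. Write $q$ for the conditional error probability and $\Lambda=\sum_B\Lambda_B$. It suffices to prove, uniformly, that
$$q=(1+O(\Delta))(1-e^{-\Lambda}).\tag{13}$$
Every $\rho_B$ is at least $\rho_0$, so Lemma 5.4 gives
$$\Lambda_B\le\mu_B\le N^{O(K)}\Lambda_B.\tag{14}$$

**Step 2: Two reductions.** Suppose $\rho_B>e^{-\ell(\lambda-2\eta^2)}$ for some $B$. Lemma 5.2 with $v=t$ shows that $1-q$ is negligible. Also $\binom{M-K}{\ell}\ge(M/2K)^\ell$, so Lemma 5.1(b) gives $\Lambda_B\ge e^tN^{-O(K)}$. Thus (13) holds. We may therefore assume
$$\rho_B\le e^{-\ell(\lambda-2\eta^2)}\quad\text{for all }B\ne\emptyset.\tag{15}$$
It follows, using Lemma 5.1(a) for the last bound, that
$$1-\rho_B\ge c/K,\qquad h_B\le(1+O(\eta))\bar h_\ell,\qquad\sum_B\mu_B\le e^{O(Kt)}.\tag{16}$$

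Call $B$ *dominated* if $\rho_{B'}>e^{-\lambda/2}\rho_B$ for some $B'\supsetneq B$. In that case Lemma 5.1(b,c) gives
$$\mu_{B'}\ge\frac M{2K}\,e^{-r\lambda/2}\mu_B\ge\tfrac12\sqrt{M/K}\;\mu_B .$$
By (14), the sum of $\mu_B$ over dominated $B$ is a negligible multiple of $\Lambda$.

**Step 3: The shape of a winner.** Call a winning pair $(B,S)$ *isolated* if
$$R(A\cup(S\setminus U))\ge R_0\,e^{(\lambda+\eta^2)|U|}\quad\text{for all }\emptyset\ne U\subsetneq S.$$
Call it *improvable* if
$$R(A\cup(S\setminus U))<R(A\cup S)\,e^{(\lambda-2\eta^2)|U|}\quad\text{for some }\emptyset\ne U\subsetneq S.$$
An isolated pair is not improvable. We claim that
$$\Pr(\text{isolated}\mid\text{wins})\ \text{ and }\ \Pr(\text{not improvable}\mid\text{wins})\ \text{ both equal }\ (1+O(\varepsilon))\frac{\Lambda_B}{\mu_B}.\tag{17}$$

Only spans matter, so represent the atoms in $S$ by an $N\times\ell$ matrix $X$ with $\mathcal N(0,1/N)$ entries. Put
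$$Y=P_A^\perp X,\qquad W=\operatorname{range}Y,\qquad z=P_A^\perp y,\qquad\beta=R(A\cup S)/R(A).$$
Winning is the event $\beta<\rho_B$, which depends only on $W$. Write the projection of $z$ onto $W$ as $Yb$, and let $w_i=b_i^2/\|b\|^2$.

Right multiplication of $Y$ by an orthogonal matrix preserves its law and its range, and rotates $b$. Given $W$, the vector $w$ therefore has the law in Definition 3.1. Left invariance shows that $Y^{\mathsf T}Y$ is independent of $W$. By (P1), Lemma 5.1(c) and (16), conditionally on winning, the following hold except with negligible probability:
$$Y^{\mathsf T}Y=I+O(\eta)\ \text{ in operator norm},\qquad e^{-\eta^2}\rho_B\le\beta<\rho_B.\tag{18}$$

Deleting the atoms in $U$ increases the residual by
$$\min\{\|Yv\|^2:v_U=b_U\}=(1+O(\eta))\|b_U\|^2 .$$
Also $\|Yb\|^2=(1-\beta)R(A)$ and $(1-\beta)/\beta=(1+O(K\eta^2))/h_B$. Since $K\eta^2\le\eta$, on (18) we have, for all $U$,
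$$\frac{R(A\cup(S\setminus U))}{R(A\cup S)}-1=(1+O(\eta))\frac{w(U)}{h_B}.$$
Moreover, $e^{(\lambda+O(\eta^2))j}-1=(1+O(\eta))(e^{\lambda j}-1)$ for $1\le j\le K$. Up to negligible terms, both probabilities in (17) therefore lie between $\theta_\ell((1+C\eta)h_B)$ and $\theta_\ell((1-C\eta)h_B)$ for a constant $C$. Lemma 5.4 applies by (16) and $\eta=o(\lambda)$, and it proves (17).

Let $Z$ count the isolated pairs whose $B$ is not dominated. Steps 2 and 3 give
$$\zeta:=\mathbf EZ=(1+O(\varepsilon))\Lambda.\tag{19}$$

**Step 4: One set rarely wins in two ways.** Let $B\ne B'$ be undominated sets of the same size, labeled so that $\rho_{B'}\le\rho_B$. We show that
$$\Pr\big((B',S)\text{ wins}\mid(B,S)\text{ wins}\big)\ \text{ is negligible}.\tag{20}$$
Let $A'=[K]\setminus B'$ and $z'=P_{A'}^\perp y$. Let $\hat z,\hat z'$ be the unit vectors along $z,z'$, and put $a=\langle\hat z,\hat z'\rangle^2$.

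We first separate these directions. Since $B$ is not dominated by $B\cup B'$,
$$\operatorname{dist}^2(P_Ay,V_{A\cap A'})=R(A\cap A')-R(A)\ge\tfrac\lambda2R(A).$$
Expanded in the true atoms, $P_Ay$ and $P_Ay-P_{A'}y$ have the same coefficients on $A\setminus A'$. The condition number bound then gives
$$\|z-z'\|\ge\kappa_0^{-1}\operatorname{dist}(P_Ay,V_{A\cap A'}).$$
The line through $z$ and $z'$ lies in $y+V_{[K]}$, so its distance from the origin is at least $\sqrt{R_0}$. Computing the area of the triangle $0,z,z'$ in two ways yields $R(A)R(A')(1-a)\ge R_0\|z-z'\|^2$. Hence
$$1-a\ge c/K.\tag{21}$$

Now condition on $(B,S)$ winning. Put $H=V_{[K]}+\mathbb Ry$ and $E=(V_A+\mathbb Ry)^\perp$, and write $P_H,P_E$ for their projections. Then $H$ is the orthogonal sum of $V_A$, $\mathbb Rz$ and the $\ell$-dimensional space $H\cap E$.

The matrix $P_AX$ is independent of $Y$. The space $P_EW$ is a uniform $\ell$-dimensional subspace of $E$, because the conditioning is invariant under rotations of $E$. Represent it as the range of a Gaussian matrix. By (P1), except with negligible probability, $\|P_AX\|=O(\eta)$ and every unit vector of $P_EW$ has a projection of norm $O(\eta)$ on $H\cap E$. Together with (18), this shows that every unit vector $v\in V_S$ satisfies
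$$P_Hv=s\hat z+O(\eta),\qquad s^2\le1-\beta\le1-\rho_{B'}+O(\eta).\tag{22}$$

Put $p=1-\rho_{B'}$. If $(B',S)$ also wins, some unit $v\in V_S$ has $\langle v,\hat z'\rangle^2>p\,\|P_{A'}^\perp v\|^2$. Both $\hat z'$ and $V_{A'}$ lie in $H$, and they are orthogonal, so $\|P_{A'}\hat z\|^2\le1-a$. By (22),
$$p<\langle v,\hat z'\rangle^2+p\|P_{A'}v\|^2\le p\,\big(a+p(1-a)\big)+O(\eta).$$
Thus $p\rho_{B'}(1-a)=O(\eta)$. By (16) and (21) the left side is at least $c/K^2$. This contradicts $K^2\eta\to0$ and proves (20).

**Step 5: Poisson approximation.** Apply (P2) to $Z$, with two pairs as neighbors when their false atoms overlap. A given $S$ meets at most a fraction $K^2/(M-K)$ of the sets of any size up to $K$. So $b_1\le K^2\zeta^2/(M-K)$, and $b_1/\zeta$ is negligible by (16).

For $b_2$, first consider neighbors $(B,S)$ and $(B',S')$ with $j=|S'\setminus S|\ge1$. Condition on the atoms in $S$. Isolation of $(B',S')$ requires
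$$R(A'\cup(S\cap S'))\ge R_0e^{(\lambda+\eta^2)j},$$
which the conditioning decides. If it holds, the probability that $(B',S')$ wins is at most $F_j(e^{-(\lambda+\eta^2)j})$. By Lemma 5.1(a), summing over $S'\setminus S$ gives at most
$$M^jr^je^{-(r-1)(\lambda+\eta^2)j}\le\big(N^{O(1)}e^{-t/4}\big)^j .$$
There are at most $4^K$ choices of $B'$ and $S\cap S'$. These terms therefore total a negligible multiple of $\zeta$. The terms with $S'\subsetneq S$ are covered by symmetry. By (20), the terms with $S=S'$ total a negligible multiple of $\sum_B\mu_B$, and hence of $\zeta$.

Now (P2), (19) and concavity of $1-e^{-u}$ give
$$\Pr(Z\ge1)=(1+O(\varepsilon))(1-e^{-\Lambda}).\tag{23}$$

**Step 6: Errors not counted by $Z$.** If an error occurs and $Z=0$, then $T=A\cup S$ for a winning pair of one of three kinds.

- The set $B$ is dominated. By Step 2, this has probability at most a negligible multiple of $\Lambda$.
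- The pair is neither isolated nor improvable. By (17), the expected number of such pairs is $O(\varepsilon\Lambda)$.
- The pair is improvable and yet optimal. Condition on the atoms in $S$, choose a set $U$ witnessing improvability, and apply Lemma 5.2 with $Q=A\cup(S\setminus U)$ and $v=t$. Except with negligible probability, it produces a strictly better set. Summing over pairs gives a negligible multiple of $\sum_B\mu_B$, and hence of $\Lambda$.

Consequently $0\le q-\Pr(Z\ge1)\le O(\varepsilon\Lambda)$. If $\Lambda\le\log N$, then (13) follows from (23) and $\Lambda\le(1+\Lambda)(1-e^{-\Lambda})$. If $\Lambda>\log N$, then (23) gives $1\ge q\ge1-O(\varepsilon)$, and (13) follows again. ∎

### 5.3. Proof of Corollary 3.3

Write $\rho=\rho_{[K]}$, and fix a compact interval $I\subset(0,1)$ with $\rho_*=1/(1+\gamma_{\rm crit})$ in its interior. Apply Lemma 5.3 with a small constant $\eta$, and then (6) and Lemma 5.1(a). There is $c>0$, uniform for $\gamma$ near $\gamma_{\rm crit}$, such that with probability $1-O(e^{-cN})$ we have $\rho\in I$ and $\sum_{B\ne[K]}\Lambda_B\le e^{-cN}$. Up to additive errors $O(e^{-cN})$,
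$$\widehat p_{\rm err}=\mathbf E\big[1-e^{-\Lambda_{[K]}};\,\rho\in I\big],\qquad p_{\rm ind}=\mathbf E\big[1-(1-F_K(\rho))^{J-1};\,\rho\in I\big].\tag{24}$$

Define $\rho_N$ by $JF_K(\rho_N)=1$, and let $f_N$ be the density of $u=r\log(\rho/\rho_N)$. Lemma 5.1 gives $\rho_N\to\rho_*$, and (10) gives $JF_K(\rho)=e^{u(1+O(1/N))}$ on $I$.

Changing measure from centered Gaussian $y$ shows that the density of $\rho$ is proportional to
$$\rho^{r-1}(1-\rho)^{K/2-1}\exp\big(NH_N(\sqrt{\gamma(1-\rho)})\big),\qquad H_N(b)=\tfrac1N\log\mathbf Ee^{b\sqrt N\chi_N\omega}.$$
Here $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^K$, independent of the chi variable $\chi_N$. For $b>0$, Laplace's method gives $H_N(b)\to\max_{a>0}(ab-a^2/2+\log a+1/2)$. By convexity, $H_N'(b)\to(b+\sqrt{b^2+4})/2$ locally uniformly. Thus, uniformly for $\rho\in I$,
$$(\log f_N)'(u)=-\nu(\rho)+o(1),\qquad\nu(\rho)=\frac{\gamma\rho}2\left(1+\sqrt{1+\frac4{\gamma(1-\rho)}}\right)-1 .$$

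The function $\nu(\rho)$ increases and vanishes at $1/(1+\gamma)$. Hence $\nu=\nu(\rho_*)\in(0,1)$ for $\gamma$ slightly above $\gamma_{\rm crit}$. The ratio $f_N(u)/f_N(0)$ tends pointwise to $e^{-\nu u}$. By monotonicity of $\nu(\rho)$, it is at most $e^{-\nu u+o(1)|u|}$ on $I$.

The integrands in (24) are at most $\min\{1,JF_K(\rho)\}$. They tend to $1-e^{-\vartheta e^u}$, with $\vartheta=\Theta$ and $\vartheta=1$ respectively. By dominated convergence, the two expectations divided by $f_N(0)$ tend to
$$\int_{\mathbb R}(1-e^{-\vartheta e^u})e^{-\nu u}\,du=\vartheta^\nu\,\Gamma(1-\nu)/\nu .$$

It remains to dismiss the additive errors. The variable $\rho$ concentrates at $1/(1+\gamma)$, and $|(\log f_N)'|\le1$ from a neighborhood of that point up to $\rho_N$. Therefore
$$f_N(0)\ge e^{-o(N)}\big((1+\gamma_{\rm crit})/(1+\gamma)\big)^r,$$
which exceeds $e^{-cN/2}$ when $\gamma$ is close enough to $\gamma_{\rm crit}$. Theorem 3.2 completes the proof. ∎

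### 5.4. Proof of Corollary 3.4

Choose $\rho$ with $\Theta JF_K(\rho)=u$. Lemmas 5.1(a,b) and 5.4 give $\log\rho=-L+O(K\log N/N)$. So $\rho$ satisfies (15) with $\ell=K$, and $\rho/(1-\rho)=(1+O(\eta))\bar h_K$.

Regard all $M$ atoms as false. Apply Steps 3, 5 and 6 of Section 5.2 to a single type, with $A=\emptyset$, threshold $R_0=\rho\|y\|^2$ and mean number of winners $JF_K(\rho)$. Domination and Step 4 do not arise, and nothing else in those steps uses the true atoms. Lemma 5.4 gives $\Lambda=(1+O(\varepsilon))u$, so $\Pr(D<\rho)\to1-e^{-u}$. ∎

### 5.5. Proof of Theorem 3.5

We have $K/(NL)=1/(2\log(M/K))\to0$. In this proof take $\eta^2=(K/N)\sqrt{\log(M/K)}$, so that $\eta^2=o(L)$ and $N\eta^2/K\to\infty$. We work on the event of Lemma 5.3, whose probability tends to one.

**The selected set.** Let $\beta_B$ be the minimum of $R(A\cup S)/R(A)$ over sets $S$ of $\ell$ false atoms, with $\beta_\emptyset=1$. Then $\hat B=[K]\setminus T$ minimizes $\beta_B/\rho_B$.

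Fix $\delta\in(0,1)$. Use $\binom M\ell\le e^{K+N\lambda\ell/2}$ and Lemma 5.1(a) with parameter $\delta/4$ to get
$$\Pr(\beta_B\le e^{-\lambda\ell-\delta L})\le e^{K+N\lambda\ell/2}(4/\delta)^Ke^{-(1-\delta/4)r(\lambda\ell+\delta L)}\le e^{-(\delta/4-o(1))NL}.$$
A union bound over the $2^K$ sets gives
$$\log\beta_B\ge-\lambda\ell-o_P(L)\quad\text{uniformly in }B.\tag{25}$$

Let $B^*$ index the $\ell^*$ weakest coefficients. Lemma 5.2 with $v=\sqrt{\log(M/K)}$ has $\mathbf En_0=o(K)$, so $\log\beta_{B^*}\le-\lambda\ell^*+o_P(L)$.

Since $\Psi(\ell^*)\le\Psi(0)=0$, we have $\gamma\tau(B^*)=O(L)$. Since $\beta_{\hat B}\le\rho_{\hat B}$, (25) and (11) give $\gamma\tau(\hat B)=O(L)$ with probability tending to one. For these two sets, (11) therefore reads $1/\rho_B=1+\gamma\tau(B)+o(L)$. Hence
$$\begin{aligned}\Psi(\ell^*)\le\Psi(\hat\ell)&\le\log(1+\gamma\tau(\hat B))-\lambda\hat\ell\\&\le\log(\beta_{\hat B}/\rho_{\hat B})+o_P(L)\\&\le\log(\beta_{B^*}/\rho_{B^*})+o_P(L)\le\Psi(\ell^*)+o_P(L).\end{aligned}$$
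Every inequality is thus tight to within $o_P(L)$. This proves the first part of (7), together with
$$\gamma\tau(\hat B)=\gamma\tau_{\hat\ell}+o_P(L),\qquad\beta_{\hat B}=e^{-\lambda\hat\ell}+o_P(L).\tag{26}$$

**The error.** For nonempty $B$, put $z=P_A^\perp y$, $g=P_A^\perp x$ and $\beta=\beta_B$. The best approximation of type $B$ is $P_Ay+f$, where $\langle f,z\rangle=\|f\|^2=(1-\beta)\|z\|^2$. So
$$f=(1-\beta)z+\sqrt{\beta(1-\beta)}\,\|z\|\,\xi_B$$
for a unit vector $\xi_B\in(V_A+\mathbb Ry)^\perp$.

Given the true atoms and the noise, the law of the false atoms is invariant under rotations of this complement. Hence $\xi_B$ is uniform on its unit sphere, and
$$\Pr(|\langle g,\xi_B\rangle|>\eta\|g\|)\le2e^{-(N-K)\eta^2/2}.$$
By a union bound, with probability tending to one, $|\langle g,\xi_B\rangle|\le\eta\|g\|$ for every $B$.

Now take $B=\hat B$, with $f=0$ if it is empty, and put $s=\gamma\tau(\hat B)$. Lemma 5.3 shows that $\|g\|^2$ and $\langle g,z\rangle=\|g\|^2+\langle g,P_{[K]}d\rangle$ both equal $s+o_P(L)$. It also gives $\|z\|^2=1+s+o_P(1)$. Since $1-\beta=O_P(L)$,
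$$\begin{aligned}\|\hat x_{\rm SA}-x\|^2&=\|P_Ad\|^2+\|f-g\|^2\\&=(1-\beta)(1+s)-2(1-\beta)s+s+o_P(L)\\&=1-\beta(1-s)+o_P(L).\end{aligned}$$
With (26), this proves the second part of (7).

**Uniform integrability.** The inequality $\|y-\hat x_{\rm SA}\|\le\|d\|$ gives $\|\hat x_{\rm SA}-x\|^2\le2\langle d,\hat x_{\rm SA}-x\rangle$. Therefore
$$\|\hat x_{\rm SA}-x\|\le2\max_{|S|=K}\|P_{S\cup[K]}d\|.$$
Gaussian concentration given the dictionary, followed by a union bound, yields
$$\Pr\big(\|\hat x_{\rm SA}-x\|^2>16(K+\log J+u)/N\big)\le e^{-u}\qquad(u>0).$$
Since $K+\log J=O(NL)$ and $NL\to\infty$, uniform integrability follows. Taking expectations in (7) gives (8). ∎

### 5.6. Proof of Theorem 3.6

Along any sequence of $\gamma$ and $\alpha$, we have $\Psi(\hat\ell)\le o_P(L)$. By (9), $\mathcal E(\hat\ell)\le2(1-e^{-L})+o_P(L)$. Theorem 3.5 gives the upper bound, because $1-e^{-L}=\gamma_{\rm crit}/(1+\gamma_{\rm crit})\asymp L$.

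For the lower bound, take equal magnitudes and $\gamma=(1-\delta)\gamma_{\rm crit}$ with $\delta\in(0,1)$ fixed. Then $\Psi$ is concave, $\Psi(0)=0$ and $\Psi(K)\le-\delta(1-e^{-L})$. Hence
$$\Psi(\ell)-\Psi(K)\ge\delta(1-e^{-L})(1-\ell/K),$$
and (7) forces $\hat\ell/K\to1$ in probability. Consequently
$$E_{\rm MSE}=\mathcal E(K)+o(L)=(2-\delta)\frac{\gamma_{\rm crit}}{1+\gamma_{\rm crit}}+o(L).$$
Let $\delta\to0$. ∎
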